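# A SHORT PROOF OF THE AUBIN CRITERION FOR PSEUDOSPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z$ be a point that is not an eigenvalue of the square matrix $A$, and let $\epsilon$ be the smallest singular value of $A-zI$. Lewis and Pang showed that the $\epsilon$-pseudospectral map, defined by the spectral norm, has the Aubin property at $A$ for $z$ exactly when $z$ is not resolvent-critical, and that the same holds for the complementary map. We give a short, self-contained proof that uses no generalized differentiation and no differentiability of singular values. One estimate, obtained by expanding $\|Bv-zv\|^2$, gives both implications for both maps, together with the exact graphical moduli. The formula for the Lipschitz modulus of the pseudospectrum, for $\epsilon>0$, follows by compactness.

**Key words.** pseudospectrum, Aubin property, Lipschitz modulus, smallest singular value, numerical range

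**AMS subject classifications.** 15A18, 15A60, 49J53, 49K40

## 1. Introduction

Write $M^n$ for the complex $n\times n$ matrices, $\Lambda(A)$ for the spectrum of $A\in M^n$, and $\underline\sigma(A)$ for its smallest singular value. For $\epsilon>0$, the $\epsilon$-pseudospectrum and its complementary map are

$$\Lambda_\epsilon(A)=\{z\in\mathbb C\mid \underline\sigma(A-zI)\le\epsilon\},\qquad \Lambda^c_\epsilon(A)=\{z\in\mathbb C\mid \underline\sigma(A-zI)\ge\epsilon\}.$$

Near which points do these sets move at a bounded rate when $A$ is perturbed? The answer involves the set

$$Y(A)=\{v^Hu\mid (u,v)\in MSV(A)\},$$

where $MSV(A)$ consists of the pairs of unit vectors with $Av=\underline\sigma(A)u$ and $A^Hu=\underline\sigma(A)v$. A point $z\notin\Lambda(A)$ is called *resolvent-critical* for $A$ if $0\in Y(A-zI)$.

The main theorem of Lewis and Pang [8, Theorem 5.2] concerns a point $z\notin\Lambda(A)$ and the level $\epsilon=\underline\sigma(A-zI)$. It says that each of $\Lambda_\epsilon$ and $\Lambda_\epsilon^c$ has the Aubin property at $A$ for $z$ if and only if $z$ is not resolvent-critical. They go on to compute the graphical moduli and the Lipschitz modulus of $\Lambda_\epsilon$ [8, Theorem 6.1 and Proposition 6.3]. Earlier, Burke, Lewis, and Overton [2] had proved Lipschitz behavior near a nonderogatory matrix for small $\epsilon$. Later, Gürbüzbalaban and Overton [5] combined the results of [8] with a proof that the pseudospectral abscissa and radius are never attained at resolvent-critical points, and deduced that both are locally Lipschitz.

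The only proof of the main theorem that we know is the original one. It starts from the subdifferential of the spectral norm and applies nonsmooth chain rules to obtain the subgradients of $-\underline\sigma$. It treats $\underline\sigma$, which is not regular, by a separate limiting argument based on the smoothness of simple singular values. It then computes the normal cones to the two graphs and invokes the Mordukhovich criterion. The moduli require a further calculation with coderivatives.

We prove the same theorem, including the moduli, directly from the definition of the Aubin property. All of the machinery just listed is replaced by one inequality, Proposition 2.2, which is used twice as shown in Figure 1. The only other ingredient is the convexity of the numerical range, whose short proof we include. No result from the literature is assumed beyond basic linear algebra and analysis.

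| Where Proposition 2.2 is applied | What it shows | Conclusion for both maps |
|---|---|---|
| At $A$ | One direction lowers $\underline\sigma$ at a rate of nearly $\delta$, and the opposite direction raises it | modulus $\le 1/\delta$ |
| At a nearby matrix whose set $Y$ is one point of absolute value $\delta$ | No direction changes $\underline\sigma$ at a rate much above $\delta$ | modulus $\ge 1/\delta$ |

FIG. 1. *Plan of the proof, with $z=0$ and $\delta$ the distance from $0$ to $Y(A)$.*

Several ingredients have precedents. The set $Y$ and the use of its convexity come from [8]; a rescaled version of $Y$ appears in [1, section 9]. The matrix $B_0$ in our lower bound is taken from the proof of [8, Proposition 5.1], where it serves to produce limiting normals. The expansion behind Proposition 2.2 is familiar: Pal and Yakubovich [9, Proposition 2.5] use it for large $|z|$. Cornean, Garde, and Jensen [3] use test vectors in a similar way to obtain directional growth of the resolvent norm of a fixed operator. The compactness argument in Proposition 2.2 is of the kind used for Danskin's theorem [4], and deriving Lipschitz stability from uniform descent is a standard principle (see [7]). Our contribution is to arrange these ideas so that one estimate, uniform in the matrix, proves the whole theorem.

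**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The closed unit disk in $\mathbb C$ is $\mathbb B$, and $d(0,Y)$ is the distance from $0$ to a set $Y\subset\mathbb C$. We set $1/0=+\infty$.

**Outline.** Section 2 proves two facts about $Y$ and $\underline\sigma$. Section 3 proves the main theorem, and section 4 deduces the Lipschitz modulus of $\Lambda_\epsilon$.

## 2. General results

Since $\underline\sigma(B)=\min_{\|v\|=1}\|Bv\|$, we have

$$|\underline\sigma(B)-\underline\sigma(B')|\le\|B-B'\|\quad\text{for all }B,B'\in M^n. \tag{2.1}$$

Call a unit vector *minimal* for $B$ if it attains this minimum. The minimal vectors are the unit vectors of the subspace $\ker(B^HB-\underline\sigma(B)^2I)$. For invertible $B$, therefore, $(u,v)\in MSV(B)$ exactly when $v$ is minimal and $u=Bv/\underline\sigma(B)$. Thus

$$Y(B)=\left\{\frac{v^HBv}{\underline\sigma(B)}\ \Big|\ v\text{ is minimal for }B\right\}, \tag{2.2}$$

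a nonempty compact set.

The first fact is an instance of the Toeplitz–Hausdorff theorem. We give the standard proof (compare [6]).

**PROPOSITION 2.1.** *If $A$ is invertible, then $Y(A)$ is convex.*

*Proof.* Take distinct $a,b\in Y(A)$, arising in (2.2) from minimal vectors $p,q$. These vectors are linearly independent because $a\neq b$. Put

$$C=\frac{A/\underline\sigma(A)-aI}{b-a},$$

so that $p^HCp=0$ and $q^HCq=1$. The Hermitian matrix $K=(C-C^H)/2i$ satisfies $p^HKp=q^HKq=0$. After multiplying $q$ by a scalar of modulus one, we may also assume $\operatorname{Re}(p^HKq)=0$.

Then $x_t=(1-t)p+tq$ satisfies $x_t^HKx_t=0$ for $0\le t\le 1$. Hence the continuous function $t\mapsto x_t^HCx_t/\|x_t\|^2$ is real, and it takes every value in $[0,1]$. Each $x_t/\|x_t\|$ is minimal for $A$, so $Y(A)$ contains the segment from $a$ to $b$. ∎

The second fact is the estimate on which the proof rests.

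**PROPOSITION 2.2.** *Let $A$ be invertible and $\eta>0$. Then $A$ has a neighborhood $U$ such that, whenever $B$ and $B-wI$ both lie in $U$ (with $w\in\mathbb C$),*

$$\underline\sigma(B-wI)\le\underline\sigma(B)-\operatorname{Re}(\bar wy)+\eta|w|\quad\text{for some }y\in Y(A). \tag{2.3}$$

*In particular, if $Y(A)$ is a single point $y$, then for all such $B$ and $w$,*

$$|\underline\sigma(B-wI)-\underline\sigma(B)|\le(|y|+\eta)\,|w|. \tag{2.4}$$

*Proof.* Let $B$ be invertible, with a minimal vector $v$. Write $\sigma=\underline\sigma(B)$ and $y_B=v^HBv/\sigma$. The inequality $a\le(\sigma^2+a^2)/2\sigma$ and the expansion $\|Bv-wv\|^2=\sigma^2-2\sigma\operatorname{Re}(\bar wy_B)+|w|^2$ give

$$\underline\sigma(B-wI)\le\|Bv-wv\|\le\sigma-\operatorname{Re}(\bar wy_B)+\frac{|w|^2}{2\sigma}.$$

So (2.3) holds as soon as $|w|\le\eta\sigma$ and $y_B$ lies within $\eta/2$ of $Y(A)$.

The first condition holds for small $U$, because $|w|$ is at most the diameter of $U$ while $\sigma$ is close to $\underline\sigma(A)>0$. If the second failed for arbitrarily small $U$, there would be matrices $B_k\to A$, with minimal vectors $v_k$, for which $y_{B_k}$ stays at distance more than $\eta/2$ from $Y(A)$. Along a subsequence, $v_k\to v$. Then $\|Av\|=\lim\underline\sigma(B_k)=\underline\sigma(A)$, so $v$ is minimal for $A$, and $y_{B_k}\to v^HAv/\underline\sigma(A)\in Y(A)$. This is a contradiction.

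For (2.4), apply (2.3) to the pairs $(B,w)$ and $(B-wI,-w)$. ∎

## 3. Main result

We recall the property to be characterized. The graphs of $\Lambda_\epsilon$ and $\Lambda_\epsilon^c$ are closed, by (2.1).

**DEFINITION 3.1** (see [10, Definition 9.36]). Let $S:M^n\rightrightarrows\mathbb C$ have closed graph, and let $z\in S(A)$. The map $S$ has the *Aubin property at $A$ for $z$* if, for some $\kappa\ge0$ and some neighborhoods $V$ of $A$ and $W$ of $z$,

$$S(B')\cap W\subset S(B)+\kappa\|B-B'\|\,\mathbb B\quad\text{for all }B,B'\in V. \tag{3.1}$$

The *graphical modulus* $\operatorname{lip}S(A\mid z)$ is the infimum of these $\kappa$, and is $+\infty$ if there are none.

**THEOREM 3.2** (Lewis and Pang [8, Theorems 5.2 and 6.1]). *Let $A\in M^n$ and $z\notin\Lambda(A)$, and put $\epsilon=\underline\sigma(A-zI)$. The following statements are equivalent:*

(1) *$z$ is not resolvent-critical for $A$.*

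(2) *$\Lambda^c_\epsilon$ has the Aubin property at $A$ for $z$.*

(3) *$\Lambda_\epsilon$ has the Aubin property at $A$ for $z$.*

*More precisely,*

$$\operatorname{lip}\Lambda_\epsilon(A\mid z)=\operatorname{lip}\Lambda^c_\epsilon(A\mid z)=\frac1{d(0,Y(A-zI))}. \tag{3.2}$$

*Proof.* Since $Y(A-zI)$ is compact, statement (1) says that the right side of (3.2) is finite. It therefore suffices to prove (3.2). Subtracting $zI$ from a matrix translates both of its sets by $-z$, so we may assume $z=0$. Let $y_0$ be a point of $Y(A)$ nearest to $0$, and put $\delta=|y_0|$.

*Both moduli are at most $1/\delta$.* We may assume $\delta>0$. Put $\omega=y_0/\delta$. Since $y_0$ is the nearest point to $0$ of the convex set $Y(A)$, we have $\operatorname{Re}(\bar\omega y)\ge\delta$ for every $y\in Y(A)$. Given $0<c<\delta$, Proposition 2.2 with $\eta=\delta-c$ yields a neighborhood $U$ of $A$ such that

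$$\underline\sigma(X-t\omega I)\le\underline\sigma(X)-ct\quad\text{whenever }t\ge0\text{ and }X,\ X-t\omega I\in U. \tag{3.3}$$

Let $B,B'$ be within $r$ of $A$, let $|w|\le r$, and set $t=\|B-B'\|/c$. The three matrices $B-wI$ and $B-(w\pm t\omega)I$ are within $2r+2r/c$ of $A$, so they lie in $U$ if $r>0$ is small enough. Using (3.3) for the outer inequalities and (2.1) for the inner ones, we get

$$\begin{aligned}
\underline\sigma\big(B-(w+t\omega)I\big)&\le\underline\sigma(B-wI)-ct\\
&\le\underline\sigma(B'-wI)\\
&\le\underline\sigma(B-wI)+ct\ \le\ \underline\sigma\big(B-(w-t\omega)I\big).
\end{aligned}$$

Thus $w\in\Lambda_\epsilon(B')$ implies $w+t\omega\in\Lambda_\epsilon(B)$, and $w\in\Lambda^c_\epsilon(B')$ implies $w-t\omega\in\Lambda^c_\epsilon(B)$. Both maps satisfy (3.1) with $\kappa=1/c$. Now let $c\uparrow\delta$.

*Both moduli are at least $1/\delta$.* Let $S$ be either map, and suppose that (3.1) holds. We show that $\kappa\delta\ge1$. Write $y_0=v^Hu$ with $(u,v)\in MSV(A)$, and for real $t$ define

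$$B_t=A+sA(I-vv^H)+t\,uv^H,$$

where $s>0$ is fixed so small that $B_0$ is interior to $V$. If $x\perp v$, then $u^HAx=\epsilon v^Hx=0$. Hence, for $\alpha\in\mathbb C$,

$$\|B_t(\alpha v+x)\|^2=(\epsilon+t)^2|\alpha|^2+(1+s)^2\|Ax\|^2,\qquad\text{where }\|Ax\|\ge\epsilon\|x\|.$$

For $-\epsilon<t<s\epsilon$, it follows that $\underline\sigma(B_t)=\epsilon+t$ and that the only minimal vectors of $B_t$ are the unit multiples of $v$. In particular, $0\in S(B_0)$ and $Y(B_0)=\{y_0\}$.

Since $\|B_t-B_0\|=|t|$, inclusion (3.1) provides, for all small $|t|$, a point $w_t\in S(B_t)$ with $|w_t|\le\kappa|t|$. Take $t>0$ if $S=\Lambda_\epsilon$, and $t<0$ if $S=\Lambda_\epsilon^c$. In either case, $\epsilon$ lies between $\underline\sigma(B_t-w_tI)$ and $\underline\sigma(B_t)=\epsilon+t$. Given $\eta>0$, we apply (2.4) with $B_0$ in place of $A$ and obtain, for small $|t|$,

$$|t|\le|\underline\sigma(B_t-w_tI)-\underline\sigma(B_t)|\le(\delta+\eta)|w_t|\le(\delta+\eta)\,\kappa\,|t|.$$

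Dividing by $|t|$ and letting $\eta\downarrow0$ gives $\kappa\delta\ge1$. In particular, (3.1) is impossible when $\delta=0$. ∎

*Remark 3.3.* Formula (3.2) is unchanged if $\|B-B'\|$ in (3.1) is measured in the Frobenius norm. The upper bound persists because that norm dominates the spectral norm. The lower bound persists because the two norms agree on the rank-one matrix $B_t-B_0$.

*Example 3.4.* The shift from $A$ to $B_0$ in the lower bound is needed. For $A=\operatorname{diag}(1,-1)$ we have $Y(A)=[-1,1]$, so $\Lambda_1$ lacks the Aubin property at $A$ for $0$. Yet if $h=\|B-A\|\le1$, then $\underline\sigma(B-hI)\le(1-h)+h=1$, so $d(0,\Lambda_1(B))\le\|B-A\|$. Following the point $0$ from $A$ itself would not reveal the failure.

## 4. Lipschitz continuity of pseudospectra

At points off the level set $\underline\sigma(A-zI)=\epsilon$ there is nothing to compute. If $\underline\sigma(A-zI)<\epsilon$, then $(A,z)$ is interior to the graph of $\Lambda_\epsilon$, so $\operatorname{lip}\Lambda_\epsilon(A\mid z)=0$. Likewise, $\operatorname{lip}\Lambda^c_\epsilon(A\mid z)=0$ if $\underline\sigma(A-zI)>\epsilon$.

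The *Lipschitz modulus* $\operatorname{lip}_\infty S(A)$ is the infimum of those $\kappa$ for which (3.1) holds with $W=\mathbb C$ and some neighborhood $V$ of $A$. A standard covering argument gives its value for the pseudospectrum.

**COROLLARY 4.1** (Lewis and Pang [8, Proposition 6.3]). *For $A\in M^n$ and $\epsilon>0$,*

$$\begin{aligned}
\operatorname{lip}_\infty\Lambda_\epsilon(A)&=\max_{z\in\Lambda_\epsilon(A)}\operatorname{lip}\Lambda_\epsilon(A\mid z)\\
&=\max\left\{\frac1{|v^Hu|}\ \Big|\ \underline\sigma(A-zI)=\epsilon,\ (u,v)\in MSV(A-zI)\right\}.
\end{aligned}$$

*Proof.* The continuous function $z\mapsto\underline\sigma(A-zI)$ vanishes on $\Lambda(A)$ and is at least $|z|-\|A\|$. Hence $\Lambda_\epsilon(A)$ is compact, and the triples $(z,u,v)$ in the last expression form a nonempty compact set. The last maximum is therefore attained; call it $L\in(0,+\infty]$. Theorem 3.2 and the observation opening this section give the second equality. The inequality $\operatorname{lip}_\infty\Lambda_\epsilon(A)\ge L$ is immediate from the definitions.

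For the reverse inequality, suppose $L<\kappa<\infty$. Each $z\in\Lambda_\epsilon(A)$ has an open neighborhood $W_z$ for which (3.1) holds with this $\kappa$ and some neighborhood $V_z$ of $A$. Finitely many $W_z$ cover $\Lambda_\epsilon(A)$. Let $W$ be their union and $V$ the intersection of the corresponding $V_z$, so that (3.1) holds for $V$ and $W$.

After shrinking $V$, we have $\Lambda_\epsilon(B')\subset W$ for all $B'\in V$. Otherwise there would be $B_k\to A$ and $z_k\in\Lambda_\epsilon(B_k)\setminus W$. Since $|z_k|\le\|B_k\|+\epsilon$, the sequence $z_k$ would have a cluster point in $\Lambda_\epsilon(A)\setminus W$, which is empty. Thus $W$ can be replaced by $\mathbb C$ in (3.1), and $\operatorname{lip}_\infty\Lambda_\epsilon(A)\le\kappa$. Letting $\kappa\downarrow L$ completes the proof. ∎
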